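# Minimum Rank Factor Analysis Without Identifiability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor analysis splits an $n\times n$ covariance matrix into a positive semidefinite part of low rank and a nonnegative diagonal. Finding the smallest possible rank $r$ is NP-hard. Previous exact algorithms have a running time whose exponent grows with $r$, and previous guarantees for fast methods need assumptions on the unknown loadings. We show that the problem can be solved exactly, for every input, in time $r^{O(r)}$ times a fixed polynomial. In randomized polynomial time it can be approximated within a factor $O(\sqrt{n/\log n})$. A polynomial loss is unavoidable: approximation within $n^{1/33}$ is NP-hard, even for well-conditioned matrices and even if an inverse-polynomial error in the fit is allowed. Consequently, unless NP = RP, Gaussian factor models cannot be learned efficiently with $n^{1/33}$ times the true number of factors. Finally, the exact problem is complete for the existential theory of the reals, and its solutions can require any real algebraic number.

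## 1 Introduction

Correlated measurements with independent errors occur throughout the sciences, and so does the question of how many hidden causes are needed to explain them. Psychometrics calls it the communality problem. Econometrics and control call it the Frisch problem. We use the name *minimum rank factor analysis*: given a covariance matrix $\Sigma$, compute

$$r(\Sigma)=\min\{\operatorname{rank}(\Sigma-D): D\text{ diagonal},\ 0\preceq D\preceq\Sigma\}.$$

The problem goes back to Frisch (1934) and Ledermann (1937); Ning et al. (2015) survey its history. Albert (1944) and Anderson and Rubin (1956) showed how off-diagonal minors determine $D$ under rank conditions on the loadings. Saunderson et al. (2012) proved that trace minimization recovers incoherent loadings. Bertsimas et al. (2017) gave optimization methods that certify individual instances.

The closest work is that of Tunçel, Vavasis and Zhou (2022). They proved NP-hardness, also when a small perturbation of $\Sigma$ is allowed. They gave an algorithm that is polynomial for each fixed number of factors, with a degree that grows with that number. They also proved that related decompositions are complete for the existential theory of the reals, $\exists\mathbb R$.

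To our knowledge, two basic questions remained open. Must the degree of the polynomial grow with the number of factors? And how well can that number be approximated? We answer the first in the negative. For the second we show that, unless NP = RP, the best ratio achievable in polynomial time is $n^{\Theta(1)}$.

Our algorithms assume nothing about genericity, incoherence or uniqueness. Their limitation is that they take $\Sigma$ as an exact input. The hardness of approximation, on the other hand, survives sampling error.

### 1.1 The number of factors as a computational problem

Throughout, $\Sigma$ is a rational positive semidefinite matrix of order $n\ge2$ and bit length $|\Sigma|$. A diagonal $D$ is *feasible* if $0\preceq D\preceq\Sigma$, and *optimal* if it also attains $r=r(\Sigma)$.

**Theorem 1.** *The number $r$ and an optimal $D$, with real algebraic entries, can be computed deterministically in time $(r+2)^{O(r)}|\Sigma|^{O(1)}$.*

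If more factors are acceptable, polynomial time and rational arithmetic suffice.

**Theorem 2.** *A randomized polynomial-time algorithm returns a feasible rational $D$ such that, with probability at least $1-e^{-n}$,*

$$\operatorname{rank}(\Sigma-D)\le 3r+\frac{r^2}{2\ln n}.$$

*Its approximation ratio is therefore $O(\sqrt{n/\log n})$.*

The next theorem shows that some power of $n$ must be lost. The norm is the operator norm.

**Theorem 3.** *Given an integer $k$ and a matrix $\Sigma$ with $\frac34I\preceq\Sigma\preceq2I$, it is NP-hard to distinguish between these cases:*

- ***Yes:*** *some feasible $D\succeq\frac12I$ has $\operatorname{rank}(\Sigma-D)\le k$.*
- ***No:*** *every positive semidefinite $\Sigma'$ with $\|\Sigma'-\Sigma\|\le n^{-4}$ has $r(\Sigma')>n^{1/33}k$.*

### 1.2 Organization of the paper

Section 1.3 relates the problem to neighboring fields and credits the tools we borrow. Section 2 defines a candidate noise variance for all but at most $2r$ variables. Section 3 explains how to locate the wrong candidates, which gives both algorithms. Section 4 describes the reduction behind Theorem 3 and its consequence for learning. Section 5 treats irrational solutions. Complete proofs are in the appendix.

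### 1.3 Similarities of factor analysis to other fields

Nonnegative matrix factorization is also a low-rank problem with a positivity constraint. Under the Exponential Time Hypothesis it has no $n^{o(r)}$ algorithm (Arora et al., 2012). Theorem 1 shows that factor analysis behaves differently.

A closer relative is decoding. Most noise variances can be read from the data, and the difficulty lies in locating a few errors. The sampling step in Theorem 2 adapts the one used by Berman and Karpinski (2002) for the nearest codeword problem.

Our hardness proof passes through sparse solutions of real linear systems. Classical reductions give such problems hardness factors of the form $2^{(\log n)^\beta}$ with $\beta<1$ (Arora et al., 1997; Foster et al., 2015). We need a polynomial factor, so we give a direct reduction from 3SAT. Several of its ingredients have precedents:

- Umans (1999) and Marx (2013) used dispersers and hashing to create large gaps for monotone circuits.
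- Expressing undirected connectivity by linear equations is standard for span programs (Karchmer and Wigderson, 1993).
- We recall a 2026 announcement by OpenAI of polynomial-factor hardness for the closest vector and binary nearest codeword problems. It charges for the entries of a Reed–Solomon evaluation table, a device that we also use and do not claim. That argument works in characteristic two. We need real unknowns and stability under perturbation, and we use none of its results.

In algebraic statistics, factor models are studied through their off-diagonal minors (Drton et al., 2007; Drton and Xiao, 2009). Our candidate variances are Albert's classical ratios of such minors. What we add is a description of where they can fail.

## 2 Terminology and definitions

### 2.1 What is a factor model?

A model with $k$ factors has covariance $\Lambda\Lambda^\top+D$. Here $\Lambda$ has $k$ columns, and $D=\operatorname{diag}(d_1,\dots,d_n)\succeq0$ holds the *noise variances*. Thus $r(\Sigma)$ is the least number of factors that reproduces $\Sigma$.

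We write $\Sigma[A,B]$ for the submatrix with rows $A$ and columns $B$, $e_i$ for a coordinate vector, and $P_S$ for the projection onto the coordinates in $S$.

### 2.2 What can be computed without knowing the noise?

An *anchor* is a pair of disjoint index sets $U,V$ of equal size $t$ such that $\Sigma[U,V]$ is nonsingular. We require it to be maximal: no two distinct new indices can be added, one to each set, with the submatrix remaining nonsingular. An anchor is found greedily, starting from empty sets.

Fix an anchor and let $R$ be the set of remaining indices. The *candidate variance* of $i\in R$ is

$$\delta_i=\Sigma_{ii}-\Sigma[i,V]\,\Sigma[U,V]^{-1}\,\Sigma[U,i].$$

For a diagonal $D$, its *agreement set* is $T(D)=\{i\in R:d_i=\delta_i\}$. The other elements of $R$ are its *exceptions*.

**Lemma 1.** *If a diagonal matrix $D$ has $s$ exceptions, then*

$$t+s\le\operatorname{rank}(\Sigma-D)\le3t+s.$$

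So $t\le r$, and an optimal $D$ has at most $r-t$ exceptions.

## 3 Locating the exceptions

Trying every possible set of exceptions would still cost $n^{O(r)}$. We avoid this by showing that the exceptions of an optimal solution cannot be placed arbitrarily.

For $T\subseteq R$, let $\Delta_T$ be the diagonal matrix with entries $\delta_i$ on $T$ and zero elsewhere. For $i\in R$, let $c_i$ be column $i$ of $\Sigma-\Delta_R$. The *closure* of $T$ consists of all $i\in R$ with $c_i\in\operatorname{span}\{c_j:j\in T\}$. A set is *closed* if it equals its closure.

**Lemma 2.** *The vectors $c_i$, $i\in R$, span a space of dimension at most $2t$. The agreement set of every optimal $D$ is closed.*

At most $4^r$ closed sets omit $r-t$ or fewer elements. Each leaves at most $2r$ unknown variances, and the resulting polynomial system can be solved exactly. This gives Theorem 1.

For Theorem 2 we grow a closed set $T$ by random choices. While $T$ stays inside an optimal agreement set, $\Delta_T$ is feasible, because lowering a noise variance to zero preserves feasibility. At most $2t$ choices are needed, so there is a fair chance of avoiding every exception until few elements remain.

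## 4 Hiding a formula in a covariance matrix

### 4.1 Few factors correspond to a sparse point of an affine space

Let $\mathcal A\subseteq\mathbb R^n$ be a nonempty rational affine space of dimension at most $N$. Let $\Pi$ be the orthogonal projection onto its direction space, and let $v_0$ be its point nearest the origin. For a positive integer $B\ge\|v_0\|$, put

$$\Sigma=I+\Pi-\frac{v_0v_0^\top}{4B^2}.\tag{1}$$

This matrix is rational, is computable in polynomial time, and satisfies $\frac34I\preceq\Sigma\preceq2I$.

**Lemma 3.** *(a) If some $v\in\mathcal A$ has $\|v\|\le B$ and $s$ nonzero coordinates, then some feasible $D\succeq\frac12I$ has $\operatorname{rank}(\Sigma-D)\le s+N+1$.*

*(b) If $\Sigma'\succeq0$ and $\|\Sigma'-\Sigma\|\le\eta$, then some $v\in\mathcal A$ has at most $r(\Sigma')+N+1$ coordinates with $v_i^2>8B^2\eta$.*

### 4.2 Consistent pairs of fingerprints determine an assignment

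It remains to build an affine space whose sparse points encode satisfying assignments. We regard an assignment as a polynomial over a prime field and call its values *fingerprints*.

For each pair of evaluation points and each clause, linear equations demand a path through pairs of fingerprints. The path starts from a partial assignment that satisfies the clause and changes only variables outside the clause. The paths of all clauses must end at a common first fingerprint. A solution pays once for each fingerprint that it uses.

An unsatisfiable formula can pass any single test by exploiting collisions. Different pairs of evaluation points require different collisions, however, and passing all the tests is expensive. Appendix A.6 makes this precise.

### 4.3 Hardness persists when the input is a sample

**Corollary 1.** *Unless NP = RP, no learner running in time $\operatorname{poly}(n,1/\varepsilon)$ has the following guarantee. It receives $\varepsilon$, a bound $k\ge r(\Sigma)$, and samples from $\mathcal N(0,\Sigma)$, where $\frac34I\preceq\Sigma\preceq2I$. With probability at least $2/3$, it outputs rational parameters of a centered Gaussian model that has at most $n^{1/33}k$ factors and is within total variation distance $\varepsilon$.*

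Without the limit on factors, the sample covariance solves this task. The difficulty is entirely in finding a small model.

## 5 Forcing irrational noise variances

The algebraic numbers in Theorem 1 cannot be avoided.

**Theorem 4.** *Deciding whether $r(\Sigma)\le k$ is $\exists\mathbb R$-complete, even for positive definite $\Sigma$. For every real algebraic number $\alpha$ there are a rational $\Sigma\succ0$ and an index $i$ such that every optimal $D$ satisfies $\mathbb Q(d_i)=\mathbb Q(\alpha)$.*

This is the result closest to Tunçel et al. (2022). To our knowledge, their completeness theorems concern variants without the constraint $D\succeq0$. We follow them in using a Schur complement to turn free off-diagonal entries into free diagonal entries. We keep all solutions bounded so that the sign constraint can be met.

## 6 Conclusions

Minimum rank factor analysis is fixed-parameter tractable in the number of factors. Its best polynomial-time approximation ratio is a power of the dimension unless NP = RP, and the lower bound extends to learning from samples.

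Two quantitative gaps remain. The best exponent in the ratio lies between $1/33$ and $1/2$. Under the Exponential Time Hypothesis, the factor $r^{O(r)}$ cannot be reduced to $2^{o(r)}$ (Appendix A.3.3), but $2^{O(r)}$ may be possible. We have also not proved versions of the two algorithms that tolerate sampling error.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

For distinct $i,j\in R$, maximality of the anchor makes $\Sigma[U\cup\{i\},V\cup\{j\}]$ singular. Hence

$$\Sigma_{ij}-\Sigma[i,V]\,\Sigma[U,V]^{-1}\,\Sigma[U,j]=0.$$

In the submatrix $(\Sigma-D)[U\cup R,V\cup R]$, entries of $D$ occur only in the $R\times R$ block. The Schur complement of $\Sigma[U,V]$ in this submatrix is therefore $\operatorname{diag}(\delta_i-d_i)_{i\in R}$, and the submatrix has rank exactly $t+s$. Restoring the $t$ missing rows and $t$ missing columns adds at most $2t$. ∎

### A.2 Proof of Lemma 2

By A.1, the matrix $(\Sigma-\Delta_R)[U\cup R,R]$ has rank at most $t$. Restoring the rows in $V$ gives the bound $2t$.

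Let $D$ be optimal, and write $M=\Sigma-D$ and $T=T(D)$. Suppose an exception $i$ lies in the closure of $T$. Then there is a vector $y$ supported on $T\cup\{i\}$ with $y_i=1$ and $(\Sigma-\Delta_R)y=0$. Consequently,

$$My=(\Delta_R-D)y=\lambda e_i,\qquad\lambda=\delta_i-d_i\ne0.$$

Since $\lambda=y^\top My$ and $M\succeq0$, we have $\lambda>0$. Now apply Wedderburn's rank-one reduction:

$$M'=M-\frac{Myy^\top M}{y^\top My}=M-\lambda e_ie_i^\top.$$

The Cauchy–Schwarz inequality for $M$ gives $M'\succeq0$. The kernel of $M'$ contains both $\ker M$ and $y$, and $y\notin\ker M$. So $D+\lambda e_ie_i^\top$ is feasible and gives smaller rank, a contradiction. ∎

### A.3 Proof of Theorem 1

*The minimum rank can be found exactly in time $(r+2)^{O(r)}|\Sigma|^{O(1)}$.*

If $\Sigma$ is diagonal, return $D=\Sigma$. Otherwise $t\ge1$. We decide whether $r\le k$ for $k=t,t+1,\dots$, stopping at the first success.

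#### A.3.1 There are few agreement sets to try

Scan $R$ in a fixed order. If $c_i$ lies in the span of the columns already accepted, accept $i$. Otherwise branch on accepting or rejecting it, with at most $k-t$ rejections allowed.

An acceptance at a branch raises the dimension of the span, so it occurs at most $2t$ times. Each scan therefore branches at most $2t+(k-t)\le2k$ times, and there are at most $4^k$ outcomes.

Every closed set $T$ with $|R\setminus T|\le k-t$ is an outcome. Indeed, if each branch is decided according to membership in $T$, closedness ensures that every forced acceptance belongs to $T$. By Lemmas 1 and 2, when $r\le k$ the outcomes include the agreement set of every optimal solution.

#### A.3.2 Each set leaves a small polynomial system

Discard an outcome $T$ if $\delta_i<0$ for some $i\in T$. Otherwise set $d_i=\delta_i$ on $T$ and leave the other entries unknown. There are at most $2k$ unknowns. Whatever their values, Lemma 1 gives $\operatorname{rank}(\Sigma-D)\le3k$.

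Write

$$\det(xI+\Sigma-D)=\sum_j\chi_j\,x^{n-j},$$

with $\chi_j=0$ for $j>n$. The coefficients with $j>3k$ vanish identically. A real symmetric matrix is positive semidefinite exactly when all these coefficients are nonnegative. Thus $D$ is feasible and gives rank at most $k$ exactly when

$$d_i\ge0\ \ (i\notin T),\qquad \chi_1,\dots,\chi_k\ge0,\qquad \chi_{k+1}=\dots=\chi_{3k}=0.$$

Each $\chi_j$ is affine in each unknown separately. It can therefore be interpolated from at most $4^k$ rational characteristic polynomials, and its coefficients have polynomial bit length.

We use the following theorem of Basu et al. (1996). A conjunction of $s$ polynomial equations and inequalities of degree at most $d\ge2$ in $v$ variables can be decided, and an algebraic solution produced, in time $(sd)^{O(v)}$ times a polynomial in the coefficient bit length. Here $s\le5k$ and $d,v\le2k$. Summing over the outcomes and over $k\le r$ proves the theorem. ∎

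#### A.3.3 Addendum: an exponential dependence on the rank is needed

Let $W$ be the adjacency matrix of a graph on $n$ vertices. Put $\Omega=I+W/n\succ0$ and $\Sigma=\Omega^{-1}$. We claim that $r(\Sigma)$ is the size of a minimum vertex cover.

Let $D\succeq0$ be diagonal with support $S$, and let $E$ have the columns $e_i$, $i\in S$. The two Schur complements of

$$\begin{pmatrix}\Sigma&E\\E^\top&D[S,S]^{-1}\end{pmatrix}$$

are $\Sigma-D$ and $Z=D[S,S]^{-1}-\Omega[S,S]$. They have equal nullity, and one is positive semidefinite exactly when the other is.

The off-diagonal entries of $Z$ are negative on edges and zero elsewhere. If $Z\succeq0$, the Perron–Frobenius theorem allows at most one kernel dimension for each connected component induced by $S$. The nullity is thus at most the independence number. A maximum independent set $S$ with $D=P_S$ gives $Z=0$ and attains this bound, which proves the claim.

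Under the Exponential Time Hypothesis, vertex cover has no $2^{o(n)}$ algorithm (Impagliazzo et al., 2001). This rules out time $2^{o(r)}|\Sigma|^{O(1)}$.

### A.4 Proof of Theorem 2

*In randomized polynomial time, $3r+r^2/(2\ln n)$ factors suffice.*

As before, assume $t\ge1$. One trial proceeds as follows.

1. Let $T$ be the closure of the empty set.
2. Record $\Delta_T$ if it is feasible. Stop if $T=R$.
3. Choose $i$ uniformly from $R\setminus T$, replace $T$ by the closure of $T\cup\{i\}$, and return to step 2.

By Lemma 2, a trial makes at most $2t$ choices. Run $n^2$ trials. Among the recorded matrices and $D=0$, return one that minimizes $\operatorname{rank}(\Sigma-D)$.

Fix an optimal $D^*$ with agreement set $T^*$ and $s$ exceptions, so that $t+s\le r$. Since $T^*$ is closed, $T\subseteq T^*$ holds until an exception is chosen. During that time $0\preceq\Delta_T\preceq D^*$, so $\Delta_T$ is feasible.

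Put $\ell=\ln n$ and $\mu=s(1+2t/\ell)$. While $|R\setminus T|>\mu$, each choice avoids the exceptions with probability at least $(1+\ell/(2t))^{-1}$. A trial therefore records some $\Delta_T$ with $|R\setminus T|\le\mu$ with probability at least

$$\left(1+\frac{\ell}{2t}\right)^{-2t}\ge e^{-\ell}=\frac1n.$$

For that matrix, Lemma 1 and $ts\le r^2/4$ give

$$\operatorname{rank}(\Sigma-\Delta_T)\le3t+s+\frac{2ts}{\ell}\le3r+\frac{r^2}{2\ln n}.$$

All trials fail with probability at most $e^{-n}$. The returned rank is also at most $n$, so the ratio is at most $\min\{3+r/(2\ln n),\,n/r\}=O(\sqrt{n/\log n})$. ∎

### A.5 Proof of Lemma 3

**(a)** Let $S$ be the support of $v$. Since $v_0=v-\Pi v$, every $x$ satisfies

$$(v_0^\top x)^2=(v^\top P_Sx-v^\top\Pi x)^2\le2B^2\,x^\top(P_S+\Pi)x.$$

For $D=I-\frac12P_S$, it follows that

$$\Sigma-D=\Pi+\tfrac12P_S-\frac{v_0v_0^\top}{4B^2}\succeq\tfrac12\Pi\succeq0.$$

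The rank of this matrix is at most $N+s+1$.

**(b)** Take an optimal decomposition $\Sigma'=M'+D'$. Put $Q=\Sigma-I$ and $E=I-D'$. Then

$$E-(M'-Q)=\Sigma-\Sigma'.\tag{2}$$

So the diagonal matrix $E$ is within $\eta$ of a matrix of rank at most $r(\Sigma')+N+1$. At most that many of its singular values $|E_{ii}|$ exceed $\eta$. Let $T=\{i:|E_{ii}|\le\eta\}$.

For $x$ supported on $T$, equation (2) and $M'\succeq0$ give $x^\top Qx\ge-2\eta\|x\|^2$. Equivalently,

$$(v_0^\top x)^2\le4B^2\left(\|\Pi x\|^2+2\eta\|x\|^2\right).\tag{3}$$

Choose $v\in\mathcal A$ to minimize $\|P_Tv\|$, and take $x=P_Tv$. The normal equations say that $\Pi x=0$. Hence $v_0^\top x=v^\top x=\|x\|^2$, and (3) gives $\|x\|^2\le8B^2\eta$. Only coordinates outside $T$ can have $v_i^2>8B^2\eta$. ∎

### A.6 Proof of Theorem 3

*Approximation within $n^{1/33}$ is NP-hard, even with perturbations of size $n^{-4}$.*

#### A.6.1 The linear system

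Take a 3CNF formula with $\nu\ge1$ variables and $m\ge1$ clauses. Put

$$h=m(\nu+1),\qquad L=(32h)^{60},$$

and choose a prime $q$ with $2^{10}\nu^3L^4\le q\le2^{11}\nu^3L^4$. All these numbers are polynomial in the size of the formula.

For $u\in\mathbb F_q^\nu$ and $p\in\mathbb F_q$, write $u(p)=\sum_{j=1}^{\nu}u_jp^j$. Two distinct vectors have the same value at no more than $\nu$ points.

A *seed* of a clause $C$ is a vector in $\{0,1\}^\nu$ that satisfies $C$ and vanishes outside the variables of $C$. Each clause has at most seven seeds.

For every $p,p',z\in\mathbb F_q$ and every clause $C$, build a separate network with vertex set $\mathbb F_q^2$. Write $\pi(u)=(u(p),u(p'))$.

- For each vertex $x$ and each variable $j$ not in $C$, there is an arc from $x$ to $x+\pi(e_j)$. Loops and parallel arcs are allowed.
- Each seed $\beta$ of $C$ gives a *source* at $\pi(\beta)$.
- Each vertex with first coordinate $z$ is a *sink*.

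The unknowns are a flow on each arc, a supply at each source, a demand at each sink, and numbers $y(p,p',z)$. They are real and may have either sign. There are three kinds of equations.

1. For each $(p,p')$, we require $\sum_z y(p,p',z)=1$.
2. The total supply in network $(p,p',z,C)$ equals $y(p,p',z)$.
3. At each vertex, outflow minus inflow equals supply minus demand.

The number of unknowns is

$$N\le q^3\bigl(1+m(\nu q^2+q+7)\bigr)\le hq^5.$$

A *token* is a pair consisting of an evaluation point and a value in $\mathbb F_q$. An arc of network $(p,p',z,C)$ *uses* the tokens $(p,x_1)$ and $(p',x_2)$ for each of its endpoints $x$. Over all networks, a given token is used by at most $4m\nu q^3$ arcs. We bound this number by $G=4hq^3$.

#### A.6.2 A satisfying assignment needs few tokens

*If the formula is satisfiable, the system has a solution with flows in $\{0,1\}$ whose nonzero arcs use at most $hq$ tokens.*

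Let $w$ be a satisfying assignment. For each clause $C$, start at the seed that agrees with $w$ on $C$. Reach $w$ by adding, one at a time, the vectors $e_j$ with $j$ outside $C$ and $w_j=1$. These $m$ paths contain at most $h$ vectors in total.

Set $y(p,p',z)=1$ when $z=w(p)$, and zero otherwise. In each network with $z=w(p)$, send one unit along the image under $\pi$ of the clause's path. No arc is repeated, since the steps have distinct indices $j$. Every token used has the form $(p,u(p))$, where $p\in\mathbb F_q$ and $u$ is one of the $h$ vectors.

#### A.6.3 An unsatisfiable formula needs many tokens

Call an arc *heavy* if its flow has absolute value at least $1/(\nu q^3)$.

*If the heavy arcs of some solution use at most $Lq$ tokens, then the formula is satisfiable.*

Let $X$ be the set of these tokens. For $u\in\mathbb F_q^\nu$, define

$$A(u)=\{p:(p,u(p))\in X\}.$$

Call $u$ *popular* if $|A(u)|\ge\theta q$, where $\theta=1/(12\nu L)$.

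**There are few popular vectors.** This is the usual counting argument behind the Johnson bound. Each popular vector accounts for at least $\theta q$ tokens of $X$, and two vectors share at most $\nu$ tokens. If there were $24\nu L^2$ popular vectors, inclusion–exclusion would give

$$|X|\ge24\nu L^2\theta q-\frac{\nu(24\nu L^2)^2}{2}=2Lq-288\nu^3L^4>Lq,$$

a contradiction. Let $\mathcal P$ consist of all popular vectors and all seeds. Then $|\mathcal P|\le24\nu L^2+7m\le32\nu L^2$.

**Some pair of evaluation points is good.** Define the boundary

$$\mathcal B=\{u\pm e_j:u\in\mathcal P,\ 1\le j\le\nu\}\setminus\mathcal P.$$

It has at most $64\nu^2L^2$ elements, and none is popular. Choose $p,p'$ independently and uniformly. The probability that both lie in $A(u)$ for some $u\in\mathcal B$ is at most $64\nu^2L^2\theta^2=4/9$. The probability that two elements of $\mathcal P$ have the same value at $p$ is at most $\nu|\mathcal P|^2/(2q)\le1/2$. Since $4/9+1/2<1$, we may fix $p,p'$ such that:

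- (i) no $u\in\mathcal B$ has both $p$ and $p'$ in $A(u)$;
- (ii) the map $u\mapsto u(p)$ is injective on $\mathcal P$.

**Every clause has a heavy path.** By the first equation, some $z$ has $|y(p,p',z)|\ge1/q$. Fix this $z$ and take any clause $C$. In network $(p,p',z,C)$, let $Z$ be the set of vertices reachable from the sources along heavy arcs, ignoring directions.

Suppose $Z$ contains no sink. Summing the conservation equations over $Z$ shows that the net flow out of $Z$ is $y(p,p',z)$. But at most $\nu q^2$ arcs cross this cut, and none is heavy. The net flow thus has absolute value less than $1/q$, a contradiction. So a path of heavy arcs, possibly of length zero, joins some source $\pi(\beta)$ to a sink.

**All the paths lead to the same vector.** Lift this path to $\mathbb F_q^\nu$. Start at $\beta$, add $e_j$ when an arc with index $j$ is crossed forwards, and subtract $e_j$ when it is crossed backwards.

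Each vector $u$ reached by a step projects to an endpoint of a heavy arc. Hence $p,p'\in A(u)$, and (i) gives $u\notin\mathcal B$. The lift starts in $\mathcal P$ and never enters the boundary, so it stays in $\mathcal P$. Its final vector $u^C$ satisfies $u^C(p)=z$. It also agrees with $\beta$ on the variables of $C$, which no step changes.

By (ii), the vectors $u^C$ are equal for all clauses. On the variables of each clause, this common vector is Boolean and satisfies the clause. The formula is therefore satisfiable.

#### A.6.4 Counting tokens reduces to counting coordinates

Alon et al. (1986) construct, in polynomial time, a list $\xi^1,\dots,\xi^K\in\{\pm1\}^G$ with $G^2\le K\le8G^2$ such that a uniformly chosen member $\xi$ has unbiased, four-wise independent coordinates. For every $f\in\mathbb R^G$, this gives $\mathbb E(\xi^\top f)^2=\|f\|^2$ and $\mathbb E(\xi^\top f)^4\le3\|f\|^4$. By the Paley–Zygmund inequality,

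$$\Pr\left[(\xi^\top f)^2\ge\tfrac12\|f\|^2\right]\ge\tfrac1{12}.\tag{4}$$

For each token, list the flows on the arcs that use it and pad with zeros to obtain $f\in\mathbb R^G$. Record the $K$ numbers $(\xi^i)^\top f$. This defines a linear map from the unknowns to $\mathbb R^n$, where $n=Kq^2$. Let $\mathcal A$ be the image of the solution set. Its dimension is at most $N$, and $N+1\le K$.

If the formula is satisfiable, A.6.2 gives a point $v\in\mathcal A$ with at most $Khq$ nonzero coordinates and $\|v\|^2\le nG^2\le n^2$. So if $\mathcal A$ is empty or $\|v_0\|>n$, linear algebra has already shown that the formula is unsatisfiable. Otherwise output the matrix (1) with $B=n$, together with $k=2Khq$.

**Satisfiable case.** Lemma 3(a) gives a feasible $D\succeq\frac12I$ with rank at most $Khq+N+1\le k$.

**Unsatisfiable case.** By A.6.3, every solution has more than $Lq$ tokens used by heavy arcs. Each such token has $\|f\|^2\ge G^{-2}\ge1/n$. By (4), every $v\in\mathcal A$ has more than $KLq/12$ coordinates with

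$$v_i^2\ge\frac1{2n}>\frac8{n^2}.$$

Apply Lemma 3(b) with $\eta=n^{-4}$. Every positive semidefinite $\Sigma'$ within $\eta$ of $\Sigma$ satisfies

$$r(\Sigma')\ge\frac{KLq}{12}-K\ge\frac{KLq}{16}=(32h)^{59}k.$$

Finally,

$$n\le128h^2q^8\le2^{95}h^{26}L^{32}\le(32h)^{1946}.$$

Since $59\cdot33=1947$, we have $(32h)^{59}>n^{1/33}$. ∎

### A.7 Proof of Corollary 1

There is a constant $c>0$ such that, for $a\in[3/4,2]$ and $a'\ge0$, the distributions $\mathcal N(0,a)$ and $\mathcal N(0,a')$ have total variation distance at least $c\min\{1,|a-a'|\}$. To see this, compare the probabilities of $[-1,1]$. Projecting onto unit vectors then shows that a model within distance $\varepsilon=cn^{-4}$ of $\mathcal N(0,\Sigma)$ has covariance within $n^{-4}$ of $\Sigma$.

Given an instance of Theorem 3, simulate samples from $\mathcal N(0,\Sigma)$ and run the learner for its allotted time. It reads polynomially many bits, which can be simulated with negligible statistical error. Accept if its output is a factor model with at most $n^{1/33}k$ factors and covariance within $n^{-4}$ of $\Sigma$. These conditions can be checked in polynomial time.

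A yes instance is accepted with probability above $1/2$, and a no instance is never accepted. Hence NP = RP. ∎

### A.8 Proof of Theorem 4

*The exact problem is $\exists\mathbb R$-complete and can force any real algebraic number.*

Membership in $\exists\mathbb R$ follows by writing $\Sigma=\Lambda\Lambda^\top+D$ with $D\succeq0$. Hardness takes three steps.

#### A.8.1 A bounded polynomial system

Abrahamsen et al. (2018) proved that it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$.

Express each range condition by $x-\frac12=s^2$ and $2-x=s'^2$, with new variables $s,s'$. After introducing variables for the constants, every equation has one of the forms

$$x=\lambda\quad(\lambda\in\mathbb Q),\qquad x_1y_1+x_2y_2+x_3y_3=0,\tag{5}$$

with at most one equation of the first form for each variable. All constants, and all coordinates of all real solutions, have absolute value at most $B=2$. The next two steps work for any such system and any integer bound $B\ge1$.

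#### A.8.2 Prescribed inner products simulate the system

We introduce unknown vectors in $\mathbb R^4$ and prescribe inner products between some pairs of them. No squared length is prescribed.

1. Take three families $(g_i)$, $(g_i')$, $(g_i'')$, indexed by $0\le i\le3$. Between different families, prescribe inner product $1$ for equal indices and $0$ otherwise. Each family is then the dual basis of both others, so all three are the same orthonormal basis. Use it for coordinates. We can now prescribe any coordinate of a new vector.
2. Add the vectors $g_1-g_2$ and $g_1-g_3$ by prescribing their coordinates.
3. For each variable $x$, add a vector $a_x$ that is orthogonal to those two and has zeroth coordinate $1$. It has the form $(1,x,x,x)$, which defines the value of $x$. For an equation $x=\lambda$, prescribe $\langle a_x,g_1\rangle=\lambda$.
4. For each $x$ and each $i\in\{1,2,3\}$, add a vector $b_{x,i}$ that is orthogonal to $a_x$ and has the last three coordinates of $g_i$. Then $b_{x,i}=g_i-xg_0$.
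5. For each quadratic equation in (5), add vectors $u,u'$ with zeroth coordinate $1$. Require $u\perp b_{x_i,i}$ and $u'\perp b_{y_i,i}$ for $i=1,2,3$. This forces $u=(1,x_1,x_2,x_3)$ and $u'=(1,y_1,y_2,y_3)$. Prescribe $\langle u,u'\rangle=1$.

Such vectors exist exactly when (5) is solvable. In every solution, all inner products have absolute value at most $4B^2$.

#### A.8.3 Noise variances supply the unprescribed inner products

Let $m$ be the number of vectors, let $F$ be the set of pairs of distinct indices with no prescription, and put $c=4B^2+1$. Let $A$ be the symmetric $m\times m$ matrix with zero diagonal, the prescribed values on prescribed pairs, and $c$ on the pairs in $F$. Let $E$ have a column $e_i+e_j$ for each $\{i,j\}\in F$. Define

$$\Sigma=\begin{pmatrix}A+3cmI&E\\E^\top&2I\end{pmatrix},\qquad k=|F|+4.$$

The Schur complement $A+3cmI-\frac12EE^\top$ is strictly diagonally dominant with positive diagonal, so $\Sigma\succ0$.

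For a feasible $D$, write

$$\Sigma-D=\begin{pmatrix}A+Y&E\\E^\top&Z\end{pmatrix},$$

where $Y$ and $Z$ are diagonal. Every column of $E$ is nonzero, so semidefiniteness forces $Z\succ0$. Hence

$$\Gamma=A+Y-EZ^{-1}E^\top\succeq0,\qquad\operatorname{rank}(\Sigma-D)=|F|+\operatorname{rank}\Gamma.$$

The matrix $\Gamma$ has all the prescribed entries. If $\operatorname{rank}(\Sigma-D)\le k$, then $\Gamma$ is the Gram matrix of a solution in $\mathbb R^4$.

Conversely, given such a Gram matrix $\Gamma$, choose the diagonal entries

$$Z_{\{i,j\}}=\frac1{c-\Gamma_{ij}}\in(0,1],\qquad Y_i=\Gamma_{ii}+\sum_{j:\{i,j\}\in F}(c-\Gamma_{ij})\le2cm.$$

They define a feasible $D\succ0$ with $\operatorname{rank}(\Sigma-D)\le k$. This proves $\exists\mathbb R$-hardness.

#### A.8.4 Every real algebraic number occurs

Given $\alpha$, take its minimal polynomial and a closed rational interval that contains no other real root. Encode the polynomial equation in a variable $x$ by Horner's rule, and encode the interval by two squares as in A.8.1. The resulting system has the form (5), with no equation of the first form for $x$. Its solution set is finite and nonempty, so some bound $B$ applies. Every solution has $x=\alpha$.

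The pair $\{a_x,g_1\}$ belongs to $F$. Let $d$ be the noise variance at its index. Every optimal $D$ gives rank at most $k$, so A.8.3 yields

$$\alpha=\langle a_x,g_1\rangle=c-\frac1{2-d}.$$

Therefore $\mathbb Q(d)=\mathbb Q(\alpha)$. ∎
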